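# An instability window for the step size of gossip-based Nash equilibrium seeking: Bilinearly coupled games on highly connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the constant step sizes for which the gossip algorithm of Salehisadaghiani and Pavel finds a Nash equilibrium (NE) form an interval. We consider strongly monotone games with bilinear coupling, symmetric contact probabilities, and graphs whose connectivity is large compared with the constants of the game. In this setting we determine, up to an arbitrarily small margin, the common step sizes that give linear mean-square convergence in every game with given constants. If the skew-symmetric part of the coupling exceeds twice the monotonicity constant, these step sizes form a disconnected set. Small steps converge, an explicit window of intermediate steps is mean-square unstable for a zero-sum interaction, and larger steps converge again. Above the window, a step size chosen from the players' own curvature gives a geometric rate that does not depend on the coupling strength. For general smooth games the convergence result holds locally, with high probability.

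*Keywords:* Noncooperative games; Gossip algorithms; Constant step size; Mean-square stability

## 1. Introduction

Players in a large network rarely observe all the actions that affect their costs, so they must act on estimates. In the algorithm of Salehisadaghiani and Pavel (2016), two neighbors meet at random, average their estimates, and each take a projected gradient step. Its distinguishing rule is that a player's own action is left out of the averaging. For constant step sizes, the original analysis bounds the asymptotic error by a quantity that grows with the step size. This suggests that reducing a step size can never do harm.

Our goal is to test this. If a step size gives linear mean-square convergence, does every smaller one? We show that it need not, and on highly connected graphs we locate the step sizes that fail.

***Literature review.*** Gossip (Boyd, Ghosh, Prabhakar, & Shah, 2006) was applied to aggregative games by Koshal, Nedić, and Shanbhag (2016), and to general and graphical games by Salehisadaghiani and Pavel (2016, 2018). These works prove exact convergence for diminishing steps and give error estimates for constant ones.

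Exact linear convergence is known for synchronous methods based on gradient play (Bianchi & Grammatico, 2021; Tatarenko, Shi, & Nedić, 2021), proximal steps (Bianchi, Belgioioso, & Grammatico, 2022) and operator extrapolation (Tatarenko & Nedić, 2025). Continuous-time schemes appear in Gadjov and Pavel (2019) and Ye and Hu (2017); the latter also keeps the actions out of the consensus dynamics. These results cover general strongly monotone games and connected graphs. They are sufficient conditions, which require the gradient term to be weak relative to the consensus term. We know of no earlier result in this literature that exhibits a second range of convergent steps beyond an unstable one.

A player with a large step nearly best responds to its estimates. Ghosh (2026, Theorems 4.4 and 9.5) shows that full-information best-response dynamics in strongly monotone games converge locally, converge globally under bilinear coupling, and can otherwise have attracting cycles. This motivates the class of games studied here.

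Our proof uses the causal and anticausal multipliers of O'Shea (1967) and Zames and Falb (1968), with exponential weights as in Boczar, Lessard, and Recht (2015) and Freeman (2018). It passes through a damped second-order equation with a nonpotential force, of the type studied by Attouch and Maingé (2011). The fact that a loop of first-order lags is least stable when its time constants agree underlies the secant condition (Thron, 1991).

***Contributions.*** Consider $N$ players with symmetric contact probabilities in a $\mu$-strongly monotone game with bilinear coupling. Let $\sigma$ bound the curvature of each cost in the player's own action. Let $L\ge\mu$ bound the coupling matrix, and let $\ell$ bound its skew-symmetric part. For a common step size $\alpha$, put $b=2(N-1)\mu\alpha$. On sufficiently well connected graphs, linear mean-square convergence is governed by the conditions

$$\alpha<\frac2\sigma,\qquad \frac{\ell}{\mu}<\sqrt b+\frac1{\sqrt b}. \tag{1}$$

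- If (1) holds with a relative margin $\epsilon$, and the connectivity is at least a constant times $(L/\epsilon\mu)^4$, the algorithm converges linearly to the exact NE (Theorem 1). Interval constraints and nonquadratic own costs are allowed. For uniform gossip on a regular graph, the connectivity is the algebraic connectivity.
- If the second inequality is reversed with a margin, and the connectivity is large enough, a game in the class is mean-square unstable (Theorem 2). For $\ell>2\mu$ the set of step sizes that work for the whole class is therefore disconnected (Corollary 2).
- For large $N$, on the same graphs, the step $\alpha=1/\sigma$ has a time constant of $O(N\sigma/\mu)$ updates per player. Every step below the window needs at least order $N\ell^2/\mu^2$ in the worst case (Section 6).

Sections 2 and 3 describe the problem and the algorithm. Section 4 proves convergence outside the window, and Section 5 proves instability inside it. Section 6 compares the two convergent ranges, and Section 7 concludes.

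### 1.1. Notation

The Euclidean and Frobenius norms are written $|\cdot|$, and the spectral norm is $\|\cdot\|$. The $i$th unit vector is $e_i$, the all-ones vector is $\mathbf 1$, and the $i$th row of a matrix $B$ is $B_i$. The convex conjugate of $f$ is $f^*$. We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$.

## 2. Problem statement

The players $V=\{1,\dots,N\}$, $N\ge3$, communicate over an undirected graph $G_C$. When player $i$ wakes up, it contacts its neighbor $j$ with probability $p_{ij}>0$. We set $p_{ij}=0$ for all other pairs, including $i=j$.

**Assumption 1.** $G_C$ is connected and the stochastic matrix $P=[p_{ij}]$ is symmetric.

Let $\lambda$ be the second smallest eigenvalue of $I-P$, and let $\bar p=\max_{i,j}p_{ij}$. We define the *connectivity* as

$$\Lambda=\lambda/\bar p .$$

For uniform contacts on a regular graph, $\Lambda$ is the second smallest eigenvalue of the graph Laplacian. It equals $N$ for the complete graph. It is at least $d-2\sqrt{d-1}$ for a $d$-regular Ramanujan graph of any size. Since $I-P$ has trace $N$, we have $\lambda\le N/(N-1)$, and hence

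$$\frac1{N-1}\le\bar p\le\frac2\Lambda,\qquad \Lambda\le(N-1)\lambda\le N. \tag{2}$$

Player $i$ chooses $x_i$ in a nondegenerate closed interval $\Omega_i$, which may be unbounded. We write $\Omega=\prod_i\Omega_i$. The costs are

$$J_i(x)=c_i(x_i)+x_iB_ix,\qquad B_{ii}=0. \tag{3}$$

Terms that do not depend on $x_i$ play no role. This form includes all quadratic games with scalar actions. Fix constants $0<\mu\le\sigma$, $\ell\ge0$ and $L\ge\max\{\mu,\ell\}$.

**Assumption 2.** Each $c_i$ is differentiable, and the difference quotients of $c_i'$ on $\Omega_i$ lie in an interval $[d_i,\sigma]$. With $D=\operatorname{diag}(d_i)$, $A=D+B$ and $S=(B-B^T)/2$,

$$u^TAu\ge\mu|u|^2\quad\forall u\in\mathbb R^N,\qquad \|S\|\le\ell,\qquad\|B\|\le L.$$

In particular $d_i\ge\mu$. The pseudo-gradient $F(x)=[c_i'(x_i)]_{i\in V}+Bx$ is $\mu$-strongly monotone. So there is a unique NE $x^*$, characterized by the condition that $-F(x^*)$ lies in the normal cone $N_\Omega(x^*)$ (Facchinei & Pang, 2003, Proposition 1.4.2 and Theorem 2.3.3).

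## 3. The gossip-based algorithm

We recall the algorithm of Salehisadaghiani and Pavel (2016), with constant steps $\alpha_i>0$.

1–***Initialization Step.*** Player $i$ chooses a temporary estimate $\tilde x^i(0)\in\Omega$. Its own entry $\tilde x^i_i$ is always its action $x_i$.

2–***Gossiping Step.*** Independently of the past, a uniformly chosen player $i$ contacts $j$ with probability $p_{ij}$. Player $i$ sets

$$\tilde x^i_{-i}(k+1)=\tfrac12\big(\tilde x^i_{-i}(k)+\tilde x^j_{-i}(k)\big). \tag{4}$$

3–***Local Step.*** With $\Pi_i$ the projection onto $\Omega_i$, player $i$ sets

$$x_i(k+1)=\Pi_i\big[x_i(k)-\alpha_i\nabla_{x_i}J_i\big(x_i(k),\tilde x^i_{-i}(k+1)\big)\big]. \tag{5}$$

Player $j$ performs (4) and (5) with the roles exchanged. All other players keep their vectors.

Let $Y$ be the matrix with entries $Y_{im}=\tilde x^i_m$, and let $Y^*=\mathbf 1x^{*T}$.

**Definition 1.** The algorithm *converges linearly in mean square* if there are $K<\infty$ and $\beta<1$ such that $\mathbb E|Y(k)-Y^*|^2\le K\beta^k|Y(0)-Y^*|^2$ for all $k$ and all initial states. A common step size is *safe* on a given network if this holds for every game satisfying Assumption 2.

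We use the quantities

$$n=2(N-1),\qquad h=\frac1{N(N-1)},\qquad b_i=n\mu\alpha_i,\qquad b_{\min}=\min_ib_i .$$

The number $b_i$ is a ratio of two speeds. In one meeting, an unconstrained player of curvature $\mu$ moves a fraction $\mu\alpha_i$ of the way to its best response. The others' mean estimate of that player's action moves roughly a fraction $1/n$ of the way to the action. Instability will arise when these speeds are comparable.

**Assumption 3.** There are $\epsilon\in(0,1)$ and $b>0$ such that, for all $i\in V$,

$$\alpha_i\le\frac{2(1-\epsilon)}\sigma,\qquad \frac\ell\mu\le(1-\epsilon)\Big(\sqrt b+\frac1{\sqrt b}\Big),\qquad (b_i-b)(b-1)\ge0. \tag{6}$$

For a common step one takes $b=b_i$, and (6) is (1) with a margin. The last condition also permits unequal steps, with arbitrary ratios, on the same side of the window. We set

$$\tau=\frac\sigma\mu+\frac1{b_{\min}},\qquad \rho=\frac{\epsilon}{8\tau}\le\frac\epsilon8\min\{1,b_{\min}\}. \tag{7}$$

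## 4. Convergence outside the window

Assumptions 1–3 hold throughout this section and the appendices. We compare the algorithm with an auxiliary system that is driven by the actions but has no jumps. We first bound the error in the temporary estimates, and then close a small-gain loop for the actions.

By rescaling the costs and steps and translating the actions, we may take $\mu=1$ and $x^*=0$. The translation adds only a linear term to each $c_i$. Define

$$f(x)=\sum_i\big(c_i(x_i)-c_i(0)-\tfrac12d_ix_i^2\big)\ \text{ on }\Omega,\qquad f=+\infty\ \text{ elsewhere}.$$

This function is closed and convex, and $0\in\partial f(0)$ by the equilibrium condition. Hence $f$ and $f^*$ are nonnegative and vanish at $0$.

Let the iterations occur at the ticks of an independent Poisson process of rate $1/h$. The unordered pair $\{i,j\}$ then meets at rate $np_{ij}$. Signals are now functions of continuous time $t$, while $Y(k)$ still denotes the $k$th iterate. For a fixed horizon $T<\infty$, put

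$$\|u\|_T^2=\int_0^Te^{\rho t}|u|^2dt,\qquad [\![u]\!]^2=\mathbb E\|u\|_T^2 .$$

For $\gamma\ge1$, let $\Phi_\gamma u(t)=\int_0^t\gamma e^{-\gamma(t-t')}u(t')\,dt'$. If $\phi\ge0$ is closed and convex with $\phi(0)=0$, Jensen's inequality and Fubini's theorem give

$$\int_0^Te^{\rho t}\phi(\Phi_\gamma u)\,dt\le\frac\gamma{\gamma-\rho}\int_0^Te^{\rho t}\phi(u)\,dt. \tag{8}$$

With $\Theta=\operatorname{diag}(b_i)$, the auxiliary system is

$$\dot\eta=x-\eta,\qquad \Theta^{-1}\dot\xi+D\xi+B\eta+\psi=0,\quad\psi\in\partial f(\xi),\qquad\eta(0)=\xi(0)=0. \tag{9}$$

Each coordinate of $\xi$ follows a convex subgradient flow with locally Lipschitz forcing. Such a flow has a unique locally Lipschitz solution, and $\frac d{dt}f(\xi)=\psi^T\dot\xi$ almost everywhere (Brezis, 1973, Chapter III). Integrating the identity $|x|^2=|\eta|^2+|\dot\eta|^2+\frac d{dt}|\eta|^2$ gives

$$\|x\|_T^2=(1-\rho)\|\eta\|_T^2+\|\dot\eta\|_T^2+e^{\rho T}|\eta(T)|^2. \tag{10}$$

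Let $W$ be a nonnegative quadratic function of $(Y,\eta,\xi)$. Its *drift* $\mathcal AW$ is its derivative between ticks plus the sum of its possible jumps, each multiplied by its rate. Dynkin's formula gives

$$W(0)+\mathbb E\int_0^Te^{\rho t}(\mathcal AW+\rho W)\,dt=e^{\rho T}\,\mathbb EW(T)\ge0. \tag{11}$$

All expectations over $[0,T]$ below are finite. Indeed, one iteration is a Lipschitz map that fixes $0$, and the number of ticks has all exponential moments.

### 4.1. Error of the temporary estimates

Let $y_m=\frac1{N-1}\sum_{i\ne m}Y_{im}$ be the others' mean estimate of $x_m$, and let $r=y-\eta$. Define the deviations $U_{im}=Y_{im}-y_m$ for $i\ne m$, and $U_{mm}=0$. Then

$$|Y|^2=|x|^2+(N-1)|y|^2+|U|^2. \tag{12}$$

When $i$ meets $j$, the gradient used in (5) equals $c_i'(x_i)+B_i\eta+q_{ij}$, where

$$q_{ij}=B_i\big(\tfrac12(\tilde x^i+\tilde x^j)-\eta\big).$$

Put $q=(\sum_{i,j}p_{ij}q_{ij}^2)^{1/2}$. The next lemma shows that this error is small on highly connected graphs, however fast the actions move.

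**Lemma 1.** *If $\Lambda\ge48$, then*

$$[\![r]\!]^2+\bar p\,[\![U]\!]^2+L^{-2}[\![q]\!]^2\lesssim\Lambda^{-1}[\![x]\!]^2+|Y(0)|^2 .$$

**Proof.** See Appendix A.

### 4.2. Convergence of the actions to the NE

Let $z=x-\xi$. The actions follow the auxiliary system in the following sense.

**Lemma 2.** *We have*

$$[\![z]\!]^2\lesssim\frac1{\epsilon^2}\Big([\![q]\!]^2+\frac{L^2}n[\![x]\!]^2+\frac{|Y(0)|^2}{b_{\min}}\Big).$$

**Proof.** See Appendix B.

The threshold in (1) comes from the next lemma.

**Lemma 3.** *On every sample path, $\|\xi\|_T\le(4L/\epsilon)\|z\|_T$.*

**Proof.** Put

$$a=\frac{1+b}2,\qquad\gamma=\max\{1,a\},\qquad\zeta=\Phi_\gamma\xi,\qquad w=\dot\zeta/a .$$

Then $\xi=\zeta+(a/\gamma)w$ and $\zeta(0)=w(0)=0$. Apply the operator $(1+\frac d{dt})\Phi_\gamma=\gamma-(\gamma-1)\Phi_\gamma$ to the second equation in (9). Since $\eta=\Phi_1(\xi+z)$, we obtain

$$\Theta^{-1}(\ddot\zeta+\dot\zeta)+D\dot\zeta+A\zeta+\varphi=-B\Phi_\gamma z,\qquad\varphi=\gamma\psi-(\gamma-1)\Phi_\gamma\psi. \tag{13}$$

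We will multiply (13) by $\zeta+w$. We first show that

$$\int_0^Te^{\rho t}\varphi^T(\zeta+w)\,dt\ge0. \tag{14}$$

If $b\le1$, then $\varphi=\psi$ and $\zeta+w=\xi+(1/a-1)(\xi-\zeta)$. The subgradient inequality gives

$$\varphi^T(\zeta+w)\ge\frac1a\big(f(\xi)-(1-a)f(\Phi_1\xi)\big).$$

Now (14) follows from (8), because $\rho\le a$.

If $b>1$, then $\zeta+w=\xi\in\partial f^*(\psi)$, and so

$$\varphi^T(\zeta+w)=\psi^T\xi+(a-1)(\psi-\Phi_a\psi)^T\xi\ge af^*(\psi)-(a-1)f^*(\Phi_a\psi).$$

Again (14) follows from (8), because $\rho\le1$.

The product of $\zeta+w$ with the first three terms of (13) is $\dot Q+R$, where

$$Q=\sum_i\frac{aw_i^2+2a\zeta_iw_i+\zeta_i^2}{2b_i}+\frac12\zeta^TD\zeta+\frac1{2a}\zeta^TA\zeta,$$

$$R=\zeta^TA\zeta+w^TS\zeta+\sum_i\Big(ad_i+\frac{a(1-a)}{b_i}\Big)w_i^2 .$$

Let $M=\zeta^TA\zeta+(a^2/b)|w|^2$. Since $a^2/b=\frac14(\sqrt b+1/\sqrt b)^2\ge1$, we have $M\ge|\zeta|^2+|w|^2$.

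The last condition in (6) gives $(1-a)/b_i\ge(1-a)/b$. So the coefficient of $w_i^2$ in $R$ is at least $a+a(1-a)/b=a^2/b$. The second condition in (6) gives

$$|w^TS\zeta|\le2(1-\epsilon)\frac a{\sqrt b}|w||\zeta|\le(1-\epsilon)M .$$

Therefore $R\ge\epsilon M$.

Next, either $a\le1$, or $a\le b\le b_i$ for all $i$. In both cases $a\le1+b_i$ and $a/b_i\le\tau$. The first of these inequalities yields

$$Q\ge\sum_i\frac{aw_i^2+2a\zeta_iw_i+(1+b_i)\zeta_i^2}{2b_i}\ge0.$$

The second, together with $a\ge1/2$, yields

$$Q\le\tau|w|^2+\tau|\zeta|^2+\zeta^TA\zeta\le2\tau M.$$

Thus $\rho Q\le\epsilon M/4$.

Let $X^2=\int_0^Te^{\rho t}M\,dt$. Multiply (13) by $e^{\rho t}(\zeta+w)$ and integrate, using $Q(0)=0$, $Q(T)\ge0$, (14) and (8). This gives

$$\tfrac34\epsilon X^2\le L\|\zeta+w\|_T\|\Phi_\gamma z\|_T\le2LX\|z\|_T .$$

Since $\|\xi\|_T\le\sqrt2X$, the lemma follows. ■

We can now state the main result, in the original units.

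**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, and let $\Lambda\ge C_0(L/\epsilon\mu)^4$. Then for every initial state and every $k\ge0$,*

$$\mathbb E|Y(k)-Y^*|^2\le K\Big(1-\frac{\epsilon}{8\tau N(N-1)}\Big)^k|Y(0)-Y^*|^2, \tag{15}$$

*where $\tau$ is given by (7) and $K=C_0N^3(L/\epsilon\mu)^4(1+1/b_{\min})$. In particular, the actions and all temporary estimates converge to $x^*$ almost surely.*

**Proof.** Lemma 3 gives $[\![x]\!]\le(5L/\epsilon)[\![z]\!]$. Combining this with Lemmas 1 and 2, and using $n\ge\Lambda$, we obtain

$$[\![x]\!]^2\lesssim\frac{L^4}{\epsilon^4}\Big(\frac{[\![x]\!]^2}\Lambda+\Big(1+\frac1{b_{\min}}\Big)|Y(0)|^2\Big).$$

If $C_0$ is large enough, the first term on the right can be absorbed into the left side. By (12), (10), (2) and Lemma 1, it follows that

$$[\![Y]\!]^2\lesssim N\big([\![x]\!]^2+|Y(0)|^2\big)\lesssim N\frac{L^4}{\epsilon^4}\Big(1+\frac1{b_{\min}}\Big)|Y(0)|^2 .$$

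This bound does not depend on $T$, so we let $T\to\infty$. The probability of exactly $k$ ticks by time $t$ is $e^{-t/h}(t/h)^k/k!$. Integrating it against $e^{\rho t}$ gives

$$\lim_{T\to\infty}[\![Y]\!]^2=h\sum_{k\ge0}(1-\rho h)^{-k-1}\,\mathbb E|Y(k)|^2 .$$

Each term of the series is bounded by its sum, which proves (15). Finally, $\sum_k|Y(k)|^2$ has finite expectation, so $Y(k)\to0$ almost surely. ■

Under these hypotheses there is no residual error, even when $x^*$ lies on the boundary of $\Omega$. Bilinear coupling is needed only for the global statement.

**Corollary 1.** *Consider any game on $\Omega$ whose pseudo-gradient $F$ is differentiable at a NE $x^*$. Suppose that the quadratic game with pseudo-gradient $F(x^*)+\nabla F(x^*)(x-x^*)$, the network and the steps satisfy the hypotheses of Theorem 1. Then there is $\delta>0$ such that, in the original game, $Y(k)\to Y^*$ geometrically with probability at least $1-|Y(0)-Y^*|^2/\delta^2$.*

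**Proof.** Take $x^*=0$. It is also the NE of the quadratic game. Choose $k_0$ so that the factor in (15) is at most $1/4$ at $k=k_0$.

Run both games from the same state with the same meetings. During the first $k_0$ iterations their states differ by $o(|Y(0)|)$, uniformly over the finitely many meeting sequences. So there is $\delta>0$ such that, whenever $|Y(0)|\le\delta$, the original game satisfies $\mathbb E|Y(k_0)|^2\le\frac12|Y(0)|^2$ and its intermediate states are $O(|Y(0)|)$.

The process $2^j|Y(jk_0)|^2$, stopped when $|Y(jk_0)|$ first exceeds $\delta$, is therefore a nonnegative supermartingale. It is stopped with probability at most $|Y(0)|^2/\delta^2$, and it is almost surely bounded. ■

## 5. Instability inside the window

To show that the threshold is sharp, consider the game

$$J_1=\tfrac\mu2x_1^2+\ell x_1x_2,\qquad J_2=\tfrac\mu2x_2^2-\ell x_1x_2,\qquad J_i=\tfrac\mu2x_i^2\quad(i\ge3). \tag{16}$$

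It satisfies Assumption 2, and $x^*=0$ whenever $0\in\Omega$. Players 1 and 2 may be placed anywhere in the graph.

**Theorem 2.** *For every $\epsilon>0$ there is $\Lambda_1$, depending only on $\epsilon$ and $\ell/\mu$, with the following property. Let Assumption 1 hold with $\Lambda\ge\Lambda_1$. Let the players use a common step $\alpha$ for which $b=2(N-1)\mu\alpha$ satisfies*

$$\frac\ell\mu\ge(1+\epsilon)\Big(\sqrt b+\frac1{\sqrt b}\Big). \tag{17}$$

*Then the following hold in the game (16).*

(i) *If $\Omega=\mathbb R^N$, there is an initial state with $\limsup_k|\mathbb Ex(k)|^{1/k}>1$.*

(ii) *If $0$ is an interior point of $\Omega$, the ratio $\mathbb E|x(k)|^2/|Y(0)|^2$ is unbounded over $k$ and the initial states. In particular, the algorithm does not converge linearly in mean square.*

**Proof.** Take $\mu=1$, and first let $\Omega=\mathbb R^N$. Each iteration is linear and independent of the past. Hence $\mathbb EY(k+1)=(I+h\mathcal M)\mathbb EY(k)$, where by (4) and (5)

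$$(\mathcal MY)_{im}=-(N-1)\big((I-P)Y\big)_{im}\qquad(i\ne m),$$

$$(\mathcal MY)_{ii}=-b\Big(Y_{ii}+\frac12\sum_mB_{im}\big((I+P)Y\big)_{im}\Big).$$

We look for an eigenvalue $s$ of $\mathcal M$ with $\operatorname{Re}s>0$. Put $\nu=s/(N-1)$ and $G=((1+\nu)I-P)^{-1}$. Let the first two columns of $Y$ be $u_1Ge_1$ and $u_2Ge_2$, and let the others vanish.

For $i\ne m$ we then have $((I-P)Y)_{im}=-\nu Y_{im}$, so the off-diagonal equations of $\mathcal MY=sY$ hold. The diagonal equations are trivial for $i\ge3$. For $i=1,2$ they have a nonzero solution $(u_1,u_2)$ exactly when

$$\Delta(s):=(1+s/b)^2G_{11}G_{22}+\ell^2(1+\nu/2)^2G_{12}^2=0. \tag{18}$$

We claim that $\Delta$ has a zero with $\operatorname{Re}s>0$ once $\Lambda$ is large. If not, there is a sequence of counterexamples with $\Lambda\to\infty$. By (2), $N\to\infty$ and $\bar p\to0$. By (17), $b$ stays in a compact subset of $(0,\infty)$. We may therefore assume that it converges, and its limit, again called $b$, satisfies (17).

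Write $G=\mathbf 1\mathbf 1^T/(\nu N)+G_\perp$, where $\|G_\perp\|\le1/\lambda$. Then

$$G=\frac I{1+\nu}+\frac1{(1+\nu)^2}\Big(P+\frac{\mathbf 1\mathbf 1^T}{\nu N}+PG_\perp P\Big).$$

Since $|Pe_i|^2\le\bar p$, the entries of $PG_\perp P$ have modulus at most $1/\Lambda$. Thus $G_{11},G_{22}\to1+1/s$ and $G_{12}\to1/s$, locally uniformly on $\operatorname{Re}s>0$. Consequently

$$b^2s^2\Delta(s)\to(s+1)^2(s+b)^2+b^2\ell^2 .$$

With $a=(1+b)/2$ and $\mathrm i$ the imaginary unit, the limit vanishes at

$$s=-a+\sqrt{(a-1)^2+\mathrm ib\ell}.$$

The principal square root has real part greater than $a$ exactly when

$$b^2\ell^2>4a^2\big(a^2-(a-1)^2\big)=b(1+b)^2,$$

and this holds by (17). Hurwitz's theorem then gives zeros of $\Delta$ in $\operatorname{Re}s>0$ along the sequence, a contradiction.

For such a zero, $|1+hs|>1$. The eigenvector has a nonzero diagonal, because $\operatorname{Re}G_{mm}>0$. Taking its real or imaginary part as the initial state proves (i).

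For (ii), fix $k$ and scale this initial state down until it is feasible and no projection is active on any meeting sequence of length $k$. The ratio in (ii) then equals its unconstrained value, which is unbounded in $k$ by (i). ■

**Corollary 2.** *Fix $\mu,\sigma,\ell,L$ and $\epsilon\in(0,1)$. On every network satisfying Assumption 1 with $\Lambda$ sufficiently large, a common step $\alpha$, with $b=2(N-1)\mu\alpha$, is*

(i) *safe if $\alpha\le2(1-\epsilon)/\sigma$ and $\ell/\mu\le(1-\epsilon)(\sqrt b+1/\sqrt b)$;*

(ii) *not safe if $\alpha\ge2/\sigma$ or $\ell/\mu\ge(1+\epsilon)(\sqrt b+1/\sqrt b)$.*

*If $\ell>2\mu$, the set of safe steps is disconnected for all sufficiently large $\Lambda$.*

**Proof.** Theorems 1 and 2 give (i) and (ii), except when $\alpha\ge2/\sigma$. In that case $|x_i(k)|$ never decreases in the game $J_i=\sigma x_i^2/2$ on $\mathbb R^N$.

If $\ell>2\mu$, choose $\epsilon\le1/2$ with $\ell\ge2(1+\epsilon)\mu$. The step with $b=1$ is not safe, while all sufficiently small steps are. Since $N\ge\Lambda$ is large, the step $1/\sigma$ has $b>1$ and is safe by (i). ■

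**Remark 1.** Large $N$ cannot replace large $\Lambda$. Take $\mu=1$ and uniform gossip on a ring of even length, with players 1 and 2 opposite each other. If $1+\nu=\cosh(2\omega/N)$, then $G_{11}=G_{22}=G_{12}\cosh\omega$, and (18) becomes

$$\big(1+\nu/(2\alpha)\big)^2\cosh^2\omega+\ell^2(1+\nu/2)^2=0.$$

Fix $\alpha$ and let $N\to\infty$. By Hurwitz's theorem there are roots $\omega$ tending to $\omega_0=\operatorname{arsinh}\ell+\mathrm i\pi/2$, and for these $N^2\nu\to2\omega_0^2$. This limit has positive real part when $\ell>\sinh(\pi/2)\approx2.30$. For such $\ell$, every fixed step fails to be safe on long even rings.

## 6. Comparison of the two convergent ranges

Let $\ell>2\mu$. Up to the margins in Corollary 2, the window is $b_-<b<b_+$, where

$$b_\pm=\Big(\frac{\ell\pm\sqrt{\ell^2-4\mu^2}}{2\mu}\Big)^2,\qquad b_-b_+=1 .$$

For example, let $\mu=\sigma=1$ and $\ell=L=10$, so that $b_\pm=49\pm20\sqrt6$. As $\Lambda\to\infty$, the safe steps are approximately

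$$0<\alpha<\frac{0.0051}{N-1}\qquad\text{and}\qquad\frac{49}{N-1}<\alpha<2 .$$

The two ranges are almost four orders of magnitude apart. A search that increases the step until instability first appears would miss the upper one.

The upper range is also the faster one under strong skew coupling. Let $\Lambda\ge16C_0(L/\mu)^4$ and $N-1\ge2\sigma L^2/\mu^3$. Then $\alpha=1/\sigma$ satisfies Assumption 3 with $\epsilon=1/2$, and $\tau\le5\sigma/(4\mu)$. The geometric factor in (15) is at most

$$1-\frac{\mu}{20\,\sigma N(N-1)} .$$

Each player takes part in a fraction $2/N$ of the iterations. The time constant is therefore at most $40N\sigma/\mu$ updates per player. The coupling strength enters only through the prefactor $K$ and the requirements on the network.

Below the window, $b\le b_-\le4\mu^2/\ell^2$. In the unconstrained game (16) we have $\mathbb Ex_3(k)=(1-hb)^kx_3(0)$. The time constant is then at least of order $N\ell^2/\mu^2$ updates per player.

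For comparison, the guarantee of Bianchi and Grammatico (2021, Theorem 1) for synchronous gradient play has a time constant of order at least $N(L_F/\mu)^2$ rounds, where $L_F$ is the Lipschitz constant of $F$. The accelerated rate of Tatarenko and Nedić (2025) is also quadratic in the condition number. Those guarantees apply to more general games and graphs than ours.

## 7. Conclusions

For strongly monotone games with bilinear coupling and symmetric gossip on highly connected graphs, condition (1) describes the safe constant step sizes up to an arbitrarily small margin. When $\ell>2\mu$, an instability window separates them into two ranges, so reducing a step size can destroy linear mean-square convergence. In the upper range, a step size chosen from the players' own curvature gives a geometric rate that does not depend on the coupling.

The instability proved here concerns moments, and we have not determined the almost sure behavior inside the window. We have also not optimized the constant or the exponent in the connectivity requirement. The safe set for poorly connected graphs, or for asymmetric contact probabilities, remains to be described.

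## Appendix A

**Proof of Lemma 1.** Let $v=x-y$, so that

$$v=\dot\eta-r,\qquad\tilde x^j-\eta=r+U_j^T+v_je_j. \tag{19}$$

We use the following consequence of (11) and $\rho\le1/8$. If $\mathcal A|u|^2\le-\theta|u|^2+\omega^2$ with $\theta\ge1$, then

$$[\![u]\!]^2\le\frac2\theta\big(|u(0)|^2+[\![\omega]\!]^2\big). \tag{20}$$

*Step 1: the deviations $U$.* Suppose that $i$ and $j$ meet. The local step changes neither $U$ nor $y$. In a column $m\notin\{i,j\}$, the mean $y_m$ is unchanged, and the squared norm of the column of $U$ drops by $\frac12(U_{im}-U_{jm})^2$.

In column $j$, the only off-diagonal entry of $Y$ that changes is $Y_{ij}$. Its deviation from the old mean becomes $(U_{ij}+v_j)/2$. Recentering at the new mean can only reduce the sum of squares. The squared norm of this column of $U$ therefore changes by at most

$$\tfrac14(U_{ij}+v_j)^2-U_{ij}^2\le\tfrac12v_j^2-\tfrac12(U_{ij}-U_{jj})^2 .$$

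Column $i$ is treated in the same way. So the jump of $|U|^2$ is at most $\frac12(v_i^2+v_j^2-|U_i-U_j|^2)$.

The columns of $U$ sum to zero, and hence $\sum_{i<j}p_{ij}|U_i-U_j|^2\ge\lambda|U|^2$. It follows that

$$\mathcal A|U|^2\le(N-1)\big(-\lambda|U|^2+|v|^2\big).$$

By (20), (2) and (12),

$$\bar p\,[\![U]\!]^2\le|Y(0)|^2+\frac2\Lambda[\![v]\!]^2. \tag{21}$$

*Step 2: the error $r$.* When $m$ meets $i$, the mean $y_m$ jumps by $(v_m-U_{im})/n$. Thus

$$\mathcal A|r|^2=2r^T(v-\dot\eta)-2\sum_{i,m}p_{im}r_mU_{im}+\frac1n\sum_{i,m}p_{im}(v_m-U_{im})^2 .$$

The first term equals $-2|r|^2$. Since $\sum_ip_{im}^2\le\bar p$, the second is at most $|r|^2+\bar p|U|^2$. Since $2/n\le\bar p\le1$, the third is at most $\bar p(|v|^2+|U|^2)$. By (20), (21) and (2),

$$[\![r]\!]^2\le6|Y(0)|^2+\frac{12}\Lambda[\![v]\!]^2. \tag{22}$$

Equations (19) and (10) give $[\![v]\!]^2\le2[\![x]\!]^2+2[\![r]\!]^2$. With (22) and $\Lambda\ge48$, this yields $[\![v]\!]^2\le4[\![x]\!]^2+24|Y(0)|^2$. Therefore

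$$[\![r]\!]^2+\bar p\,[\![U]\!]^2+\bar p\,[\![v]\!]^2\lesssim\Lambda^{-1}[\![x]\!]^2+|Y(0)|^2. \tag{23}$$

*Step 3: the gradient error $q$.* Define

$$g_i=B_i(\tilde x^i-\eta),\qquad\chi^2=\sum_{i,j}p_{ij}\big(B_i(\tilde x^j-\eta)\big)^2 .$$

By convexity, $q^2\le\frac12(|g|^2+\chi^2)$. By (19),

$$\chi^2\le3\Big(|Br|^2+\bar p\sum_j|BU_j^T|^2+\bar p\sum_jv_j^2|Be_j|^2\Big)\le3L^2\big(|r|^2+\bar p|U|^2+\bar p|v|^2\big). \tag{24}$$

Between ticks, $\dot g=-B\dot\eta$. The coordinate $g_i$ jumps only when $i$ meets some $j$, and it then becomes $q_{ij}$, because $B_{ii}=0$. Hence

$$\mathcal A|g|^2=-2g^TB\dot\eta+n(q^2-|g|^2)\le-\frac n4|g|^2+\frac n2\chi^2+\frac{4L^2}n|\dot\eta|^2 .$$

Since $|g(0)|\le L|Y(0)|$, (20) and (10) give

$$[\![g]\!]^2\lesssim L^2|Y(0)|^2+[\![\chi]\!]^2+\frac{L^2}{n^2}[\![x]\!]^2 .$$

Together with (23), (24) and $n\ge\Lambda$, this proves the lemma. ■

## Appendix B

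**Proof of Lemma 2.** *Step 1: the speed of $\xi$.* Let $H=f(\xi)+\frac12\xi^TD\xi+\xi^TB\eta$. From $0\le f(\xi)\le\psi^T\xi$ and (9),

$$\tfrac12|\xi|^2-L|\xi||\eta|\le H\le-\tfrac12\tfrac d{dt}\big(\xi^T\Theta^{-1}\xi\big)-\tfrac12|\xi|^2 .$$

Since $\rho\le b_{\min}$, the upper bound gives $\int_0^Te^{\rho t}H\,dt\le0$. The lower bound and (10) then give $\|\xi\|_T\le2L\|\eta\|_T\le3L\|x\|_T$. The lower bound also gives $H\ge-\frac12L^2|\eta|^2$.

By (9), $\dot H=-\dot\xi^T\Theta^{-1}\dot\xi+\xi^TB\dot\eta$. Integrating and using (10), we obtain

$$\|\Theta^{-1/2}\dot\xi\|_T^2=\int_0^Te^{\rho t}\big(\xi^TB\dot\eta+\rho H\big)dt-e^{\rho T}H(T)\le4L^2\|x\|_T^2. \tag{25}$$

*Step 2: the drift of $z$.* Put $u_i=\dot\xi_i/b_i$. By (9), for almost every $t$ the number $-(c_i'(\xi_i)+B_i\eta+u_i)$ lies in the normal cone of $\Omega_i$ at $\xi_i$. Equivalently,

$$\xi_i=\Pi_i\big[\xi_i-\alpha_i\big(c_i'(\xi_i)+B_i\eta+u_i\big)\big].$$

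If $i$ meets $j$, its new action is

$$x_i^+=\Pi_i\big[x_i-\alpha_i\big(c_i'(x_i)+B_i\eta+q_{ij}\big)\big].$$

Write $c_i'(x_i)-c_i'(\xi_i)=\kappa_iz_i$ with $\kappa_i\in[1,\sigma]$. Since $\Pi_i$ is nonexpansive,

$$|z_i^+|\le\big|z_i-\alpha_i(\kappa_iz_i+q_{ij}-u_i)\big| .$$

Let $W=\sum_iz_i^2/b_i$. Its derivative between ticks is $-2z^Tu$. Because $n\alpha_i=b_i$, this cancels the term $2z^Tu$ contributed by the jumps, and

$$\mathcal AW\le\sum_{i,j}p_{ij}\Big(-2\kappa_iz_i^2-2z_iq_{ij}+\alpha_i(\kappa_iz_i+q_{ij}-u_i)^2\Big).$$

By Young's inequality and $\alpha_i\kappa_i\le2(1-\epsilon)$,

$$\begin{aligned}\alpha_i(\kappa_iz_i+q_{ij}-u_i)^2&\le\Big(1+\frac\epsilon2\Big)\alpha_i\kappa_i^2z_i^2+\Big(1+\frac2\epsilon\Big)\alpha_i(q_{ij}-u_i)^2\\&\le(2-\epsilon)\kappa_iz_i^2+\frac{6\alpha_i}\epsilon\big(q_{ij}^2+u_i^2\big).\end{aligned}$$

We also have $-2z_iq_{ij}\le\frac\epsilon2z_i^2+\frac2\epsilon q_{ij}^2$, $\alpha_i\le2$ and $\alpha_iu_i^2=\dot\xi_i^2/(nb_i)$. Finally, $\rho W\le\frac\epsilon8|z|^2$ by (7). Altogether,

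$$\mathcal AW+\rho W\le-\frac{3\epsilon}8|z|^2+\frac{14}\epsilon q^2+\frac6{\epsilon n}\big|\Theta^{-1/2}\dot\xi\big|^2 .$$

The lemma follows from (11), (25) and $W(0)\le|Y(0)|^2/b_{\min}$. ■
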